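# Exact Convergence Rates for the Pseudo-Covariance Matrix of a Robust State Estimator with Intermittent Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou proved that the pseudo-covariance matrix (PCM) of a robust state estimator forgets its initial value in probability. His hypotheses are Markovian measurement droppings, invertible state matrices, and a controllable and observable modified plant. Under the same hypotheses, this paper determines the exact exponential rate. The probability that some two PCM trajectories are more than a given distance apart after $k$ steps is $\varrho^{k+o(k)}$, with $\varrho$ given in closed form. For two fixed, strictly ordered initial values and tolerances such as $e^{-\sqrt k}$, only the modes on or outside the unit circle enter the formula. For small fixed tolerances only the modes outside it enter, provided that the eigenvalues on the circle are semisimple. For plants with no eigenvalue on the circle, three further results are proved: a necessary and sufficient condition for forgetting along an individual dropping sequence, a lower bound on the almost sure rate that is independent of the channel, and, for unstable plants and stationary channels, two-sided bounds on the Wasserstein rate.

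## I. Introduction

When measurements travel over a lossy network, the Riccati recursion of a state estimator becomes random. Its stationary distribution describes the estimator only after the initial value has been forgotten, so the speed of forgetting matters.

For the Kalman filter, Sinopoli et al. [1] found a critical arrival probability for boundedness of the mean covariance. Its value and the tails of the covariance were studied in [2]–[4]. Bougerol [5] proved almost sure exponential forgetting for stationary ergodic coefficients under weak controllability and observability. Convergence to a stationary distribution under packet losses was established by Censi [6], by Kar, Sinopoli and Moura [7], and by Xie [8].

Zhou [9] derived an estimator that also penalizes sensitivity to modelling errors. Theorem 1 of [10] states that the Riemannian distance $\delta_k(X,Y)$ between its PCMs started from $X$ and $Y$ tends to zero in probability. The accompanying estimate is $\delta_k(X,Y)\le e^{-c\sqrt k}\delta(X,Y)$ with probability close to one.

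To my knowledge, neither these works nor the general theory of contracting random maps (see [11]) identify the rate at which the exceptional probability decays. For a plant of order $n$, the usual argument counts runs of $n$ consecutive arrivals. With independent arrivals of probability $p$, it cannot give a bound below $(1-p^n)^k$, and the almost sure rate it yields vanishes with $p$.

Theorem 1 below gives the exact decay rate under the hypotheses of [10], both uniformly over initial values and for strictly ordered pairs at tolerances like that of [10]. Suppose, for example, that some eigenvalue lies outside the unit circle and no ratio of distinct eigenvalues is a root of unity. The rate is then exactly the probability $\beta$ that a loss is followed by a loss. Theorems 2–4 treat individual dropping sequences, almost sure rates and convergence to stationarity, mostly for plants with no eigenvalue on the unit circle. The Kalman filter is a special case throughout.

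The upper bounds come from estimating the contraction by *smoothing* covariances, which can stay bounded during outages in which the PCM blows up. Related estimates with filtering covariances go back to Guo [12]. Using the Markov property of the signal given the observations is standard in filter stability [13]. The role of roots of unity, and of the probability of losing observability, was discovered by Park and Sahai [3] and by Rohr, Marelli and Fu [4] for the different problem of mean boundedness. Lemma 4 is a version of their idea.

Section II describes the estimator and proves two deterministic inequalities. Sections III and IV state the results, Section V gives examples, and Section VI concludes. The longer proofs are in the appendix.

PDM means positive definite matrix, and $X>Y$ means that $X-Y$ is a PDM. The distance $\delta(X,Y)$ is the Euclidean norm of the vector of logarithms of the eigenvalues of $XY^{-1}$. It has line element $\|Z^{-1/2}\,dZ\,Z^{-1/2}\|_F$ and is invariant under inversion. The positive constants $c,K$ may change from line to line, but never depend on $k$ or on the realized dropping sequence.

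## II. The Robust Estimator and Some Preliminaries

Let $A,B,C$ be the nominal plant matrices, with $A$ of size $n\times n$, and let $Q,R>0$ be the noise covariances. Let $S,T$ be the constant sensitivity matrices of [10], and $\lambda\ge0$ the penalty weight. Put

$$\check Q=(Q^{-1}+\lambda T^\top T)^{-1},\qquad \check A=A-\lambda B\check QT^\top S,$$
$$E=\lambda S^\top(I+\lambda TQT^\top)^{-1}S,\qquad U=\check A^{-1}B\check QB^\top\check A^{-\top}.$$

The modified plant $(A_1,G_1,H_1)$ of [10] satisfies

$$A_1=\check A(I+UE),\qquad G_1G_1^\top=\check A(U+UEU)\check A^\top,$$
$$H_1^\top H_1=\check A^{-\top}E(I+UE)^{-1}\check A^{-1}+C^\top R^{-1}C .$$

Write $\gamma_k=1$ if measurement $k$ arrives and $\gamma_k=0$ otherwise. The PCM started from $X$ is $\Phi_k(X)=f_{\gamma_k}\circ\cdots\circ f_{\gamma_1}(X)$, where

$$f_0(P)=APA^\top+BQB^\top,\qquad f_1(P)=\big[(A_1PA_1^\top+G_1G_1^\top)^{-1}+H_1^\top H_1\big]^{-1}.$$

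Set $\delta_k(X,Y)=\delta(\Phi_k(X),\Phi_k(Y))$. The case $\lambda=0$ is the Kalman filter.

**Standing hypotheses** (those of [10]). The matrices $A$ and $\check A$ are invertible, and the modified plant is controllable and observable. In probabilistic statements, $\gamma_k$ is a Markov chain with any initial law and

$$\Pr(\gamma_k=1\mid\gamma_{k-1}=1)=\alpha,\qquad \Pr(\gamma_k=0\mid\gamma_{k-1}=0)=\beta,\qquad 0<\alpha,\beta<1.$$

Its stationary arrival probability is $\gamma_{st}=(1-\beta)/(2-\alpha-\beta)$. The positive definite fixed point of $f_1$ is denoted by $P^\star$. Both $f_0$ and $f_1$ preserve the orders $\ge$ and $>$.

Define

$$G=BQ^{1/2},\qquad D=\begin{bmatrix}\sqrt\lambda\,S\\ R^{-1/2}CA\end{bmatrix},\qquad F=\begin{bmatrix}\sqrt\lambda\,TQ^{1/2}\\ R^{-1/2}CG\end{bmatrix}.$$

**Lemma 1.** The pair $(A,G)$ is controllable, the pair $(D,A)$ is observable, and for $\gamma\in\{0,1\}$,

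$$f_\gamma(P)=[A\ \ G]\Big(\operatorname{diag}(P^{-1},I)+\gamma[D\ \ F]^\top[D\ \ F]\Big)^{-1}[A\ \ G]^\top. \tag{1}$$

The proof is in the appendix.

Fix a dropping sequence, a horizon $k$ and a PDM $Z$. Consider the auxiliary model

$$x_0\sim\mathcal N(0,Z),\qquad x_{t+1}=Ax_t+Gw_t,\qquad u_t=\gamma_{t+1}(Dx_t+Fw_t)+v_t,$$

with independent standard Gaussian noises $w_t,v_t$. Write $u=(u_0,\dots,u_{k-1})$ and

$$\Sigma_{s,t}=\operatorname{Cov}(x_s,x_t\mid u),\quad \Sigma_t=\Sigma_{t,t},\quad \sigma_t=\|\Sigma_t\|,\quad \theta_{s,t}=\|\Sigma_s^{-1/2}\Sigma_{s,t}\Sigma_t^{-1/2}\|^2\le1.$$

By (1), $\Sigma_k=\Phi_k(Z)$. In particular $\Phi_k(Z)\le f_0^k(Z)$, and

$$\xi^\top\Phi_k(Z)^{-1}\xi=\min\Big\{x_0^\top Z^{-1}x_0+\sum_{t<k}\big(|w_t|^2+\gamma_{t+1}|Dx_t+Fw_t|^2\big)\Big\}, \tag{2}$$

where the minimum is over trajectories with $x_k=\xi$.

**Lemma 2.** There is $c_0>0$, depending only on the plant, such that for every dropping sequence:

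(a) $\delta_k(X,Y)\le\delta(X,Y)\sup_{0<Z\le X+Y}\theta_{0,k}$.

(b) $\theta_{r,t}\le\theta_{r,s}\theta_{s,t}$ for $r\le s\le t$.

(c) $\Sigma_t\ge c_0I$ for $n\le t\le k$. If $\mathcal T\subset[n,k]$ consists of times at least $n$ apart, then

$$\theta_{0,k}\le\exp\Big(-c_0\sum_{t\in\mathcal T}\sigma_t^{-1}\Big). \tag{3}$$

**Proof.** (a) The minimizer in (2) has $x_0=\Sigma_{0,k}\Sigma_k^{-1}\xi$. Differentiating the minimum gives

$$\Sigma_k^{1/2}\,d(\Sigma_k^{-1})\,\Sigma_k^{1/2}=M^\top\big(Z^{1/2}\,d(Z^{-1})\,Z^{1/2}\big)M,\qquad M=Z^{-1/2}\Sigma_{0,k}\Sigma_k^{-1/2}.$$

Since $\Sigma_0\le Z$, we have $\|M\|^2\le\theta_{0,k}$. Integrate along the geodesic from $X$ to $Y$. Its points are weighted geometric means of $X$ and $Y$, and so are at most $X+Y$.

(b) Given $u$, the process $x_t$ is Gaussian and Markov. Hence $\Sigma_{r,t}=\Sigma_{r,s}\Sigma_s^{-1}\Sigma_{s,t}$.

(c) The number $\xi^\top\operatorname{Cov}(x_t\mid x_{t-n},u)^{-1}\xi$ is the least cost over $[t-n,k]$ of a trajectory with $x_{t-n}=0$ and $x_t=\xi$. Steer from $0$ to $\xi$ in $n$ steps, return to $0$ in $n$ more, and stay there, truncating at $k$. For every dropping sequence this costs at most $|\xi|^2/c_0$, for a suitable $c_0$. Thus

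$$\Sigma_t\ge\operatorname{Cov}(x_t\mid x_{t-n},u)\ge c_0I\ge(c_0/\sigma_t)\Sigma_t .$$

So $\theta_{t-n,t}\le1-c_0/\sigma_t$, and (b) gives (3). ◇

Let $\mathcal E_\ge$ and $\mathcal E_>$ be the real spectral subspaces of $A$ for the eigenvalues of modulus at least one and greater than one, respectively.

**Lemma 3.** Let $X>Y>0$ and $s\ge0$. For a unit vector $z$ put $m_k=(A^kz)^\top\Phi_k(Y)^{-1}A^kz$. For $k\ge s$,

$$\sum_{t=s}^{k-1}\gamma_{t+1}|DA^tz|^2\le m_k/4\quad\Longrightarrow\quad\delta_k(X,Y)\ge c\,m_k .$$

Moreover, for $k\ge 1$, $m_k\ge ck^{1-2n}$ if $z\in\mathcal E_\ge$, and $m_k\ge c$ if $z\in\mathcal E_>$. The constants do not depend on $z$.

**Proof.** Put $X_s=\Phi_s(X)$, $Y_s=\Phi_s(Y)$ and $\xi=A^kz$. There are finitely many possible pairs $(X_s,Y_s)$, and $X_s>Y_s$ for each.

Apply (2) on $[s,k]$ with initial value $Y_s$, and regard the cost as a squared Hilbert norm. The minimizer $x$ has squared norm $m_k$ and is orthogonal to all trajectories ending at $0$. The unforced trajectory $h_t=A^tz$ also ends at $\xi$. Hence

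$$m_k=\langle x,h\rangle\le|x_s|\,\|Y_s^{-1}A^s\|+\sqrt{m_k}\sqrt{m_k/4},$$

so $|x_s|\ge cm_k$. Using $x$ as a competitor for the initial value $X_s$ gives

$$\xi^\top\Phi_k(X)^{-1}\xi\le m_k-x_s^\top(Y_s^{-1}-X_s^{-1})x_s\le m_k(1-cm_k).$$

Therefore $\delta_k(X,Y)\ge-\ln(1-cm_k)\ge cm_k$.

Let $\Pi$ be the spectral projection onto $\mathcal E_\ge$ or $\mathcal E_>$, as appropriate, and put $\ell=\Pi^\top z$. Then $\ell^\top z=1$. From $\Phi_k(Y)\le f_0^k(Y)$ and the Cauchy–Schwarz inequality,

$$m_k\ge\Big(\ell^\top Y\ell+\sum_{j=1}^k|\ell^\top A^{-j}G|^2\Big)^{-1}.$$

Finally, $\|\Pi A^{-j}\|$ is $O(j^{n-1})$ in the first case and decays exponentially in the second. ◇

## III. Convergence Rates of the PCM

Choose $N\ge1$ such that every ratio of eigenvalues of $A$ that is a root of unity is an $N$-th root of unity. For $z\ne0$, define the set of residues at which $z$ is visible:

$$J(z)=\{r\in\{0,\dots,N-1\}:\ DA^{r+Nj}z\ne0\text{ for some }j\ge0\}.$$

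It suffices to test $j<n$, and $J(z)$ is nonempty by observability. Let

$$b(d)=\Pr(\gamma_d=0\mid\gamma_0=0)=1-\gamma_{st}+\gamma_{st}(\alpha+\beta-1)^d.$$

Let a nonempty set $J$ of residues have cyclic gaps $d_1,\dots,d_{|J|}$, whose sum is $N$. For such $J$ and a subspace $\mathcal E$, put

$$\varrho_J=\Big(\prod_i b(d_i)\Big)^{1/N},\qquad \varrho(\mathcal E)=\max_{0\ne z\in\mathcal E}\varrho_{J(z)},\qquad\varrho(\{0\})=0. \tag{4}$$

The maximum involves finitely many sets $J$, and it is less than one.

**Theorem 1.** Let $\varepsilon_k>0$ satisfy $\ln\varepsilon_k=o(k)$.

(a) With the supremum taken over all PDMs,

$$\lim_{k\to\infty}\Pr\Big(\sup_{X,Y}\delta_k(X,Y)>\varepsilon_k\Big)^{1/k}=\varrho(\mathbb R^n).$$

(b) For all PDMs $X,Y$ and every $\varrho'>\varrho(\mathcal E_\ge)$, there is $s>0$ such that $\Pr(\delta_k(X,Y)>e^{-sk})=O(\varrho'^k)$. If $X>Y$ and $\varepsilon_k=O(k^{-2n})$, then

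$$\lim_{k\to\infty}\Pr\big(\delta_k(X,Y)>\varepsilon_k\big)^{1/k}=\varrho(\mathcal E_\ge).$$

(c) If $X>Y$ and $\varepsilon>0$ is small enough, then

$$\liminf_{k\to\infty}\Pr\big(\delta_k(X,Y)>\varepsilon\big)^{1/k}\ge\varrho(\mathcal E_>).$$

If the eigenvalues of $A$ on the unit circle are semisimple, then the corresponding upper limit is at most $\varrho(\mathcal E_>)$ for all PDMs $X,Y$ and all $\varepsilon>0$.

The proof is in the appendix. Part (b) covers the tolerance $e^{-c\sqrt k}$ of [10].

Let $\mathcal E\ne\{0\}$ be one of the three subspaces, and suppose that no ratio of distinct eigenvalues of $A|_{\mathcal E}$ is a root of unity. Then $A|_{\mathcal E}$ is a polynomial in $A^N|_{\mathcal E}$. By observability, $J(z)$ contains every residue for each nonzero $z\in\mathcal E$, so $\varrho(\mathcal E)=\beta$.

The proof in [10] treats $f_1$ itself as a strict contraction, although the hypotheses guarantee this only for $f_1^n$. One-step contraction would make every rate in (c) at most $\beta$. However, the Kalman filter with $A=\operatorname{diag}(2,-2)$, $B=I$ and $C=[1\ \ 1]$ has rate $\sqrt{\beta^2+(1-\alpha)(1-\beta)}>\beta$. That step of [10] is not used here.

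The next result needs no model of the channel. When $\mathcal E_>\ne\{0\}$, put

$$g_k=\min_{z\in\mathcal E_>,\,|z|=1}\ \sum_{t<k}\gamma_{t+1}|DA^tz|^2 .$$

**Theorem 2.** The constants $K,\kappa>0$ below depend only on the plant and on the PDMs $X,Y$.

(a) Suppose that $A$ has no eigenvalue on the unit circle and $\mathcal E_>\neq\{0\}$. For every dropping sequence,

$$\delta_k(X,Y)\le K(1+g_k)^{-\kappa}.$$

If $g_k$ is bounded and $X>Y$, then $\liminf_k\delta_k(X,Y)>0$. Thus all initial values are forgotten along a given sequence if and only if $g_k\to\infty$.

(b) If $\sup_{t\ge0}\|A^t\|<\infty$, then $\delta_k(X,Y)\le Kk^{-\kappa}$ for every dropping sequence.

The proof is in the appendix. For some plants it also determines the factor in front of the exponential.

**Corollary 1.** In the setting of Theorem 2(a), let $m=\dim\mathcal E_>$. Suppose that the eigenvalues of $A|_{\mathcal E_>}$ are $1<a_1<\dots<a_m$ and that $D|_{\mathcal E_>}$ has rank one. For $X>Y$ and small $\varepsilon>0$, and all large $k$,

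$$c\,k^{m-1}\beta^k\le\Pr(\delta_k(X,Y)>\varepsilon)\le K\,k^{m-1}\beta^k .$$

**Proof.** Any $m-1$ arrivals leave a unit vector of $\mathcal E_>$ unobserved. There are $\binom{k}{m-1}$ such paths, each of probability at least $c\beta^k$. Lemma 3 gives the lower bound.

In suitable coordinates on $\mathcal E_>$, $|DA^tz|=|\sum_jz_ja_j^t|$. For integers $0\le t_1<\dots<t_m$, the determinant of $[a_j^{t_i}]$ is a Vandermonde determinant times a Schur polynomial. The latter has nonnegative coefficients and contains the monomial $\prod_ia_i^{t_i-i+1}$. So the determinant is at least $c\prod_ia_i^{t_i}$. By the rearrangement inequality, every cofactor has modulus at most $K\prod_ia_i^{t_i}$. The inverse matrix is therefore uniformly bounded.

It follows that $m$ arrivals after time $t_0$ force $g_k\ge ca_1^{2t_0}$. By Theorem 2, $\delta_k(X,Y)>\varepsilon$ allows at most $m-1$ arrivals after some fixed time. This gives the upper bound. ◇

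**Theorem 3.** Suppose that $A$ has no eigenvalue on the unit circle. Let $\chi$ be the minimum of $|\ln|a||$ over its eigenvalues $a$, and let $0<\chi'<\chi$. There are $\nu>0$, depending only on the plant, and $K$, depending only on the plant and $\chi'$, with the following property. For every $\alpha,\beta\in(0,1)$, almost surely, for all PDMs $X,Y$,

$$\limsup_{k\to\infty}\frac1k\ln\delta_k(X,Y)\le-\max\{\nu,\ 2\chi'-K\gamma_{st}\}.$$

The proof is in the appendix. For these plants, the almost sure rate stays away from zero however rarely measurements arrive.

The spectral hypothesis cannot simply be dropped. Take the scalar Kalman filter with $A=B=C=Q=R=1$. Then $f_0'=1$, and an arrival $d$ steps after the preceding one multiplies $\Phi_k'$ by at least $(d+2)^{-2}$. Since $\Phi_k(X)\le X+k$, Jensen's inequality bounds the almost sure decay rate by $2\gamma_{st}\ln(2+1/\gamma_{st})$, which tends to zero with $\gamma_{st}$.

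## IV. Convergence to the Stationary Distribution

In this section the channel is stationary and indexed by all integers. By Theorem 1(a), the nested images of the PDMs under $f_{\gamma_k}\circ\cdots\circ f_{\gamma_{k-j}}$ shrink almost surely to a point $\bar P_k$. This is the stationary PCM, and $\bar P_k=\Phi_k(\bar P_0)$. For $r\ge1$, let $W_r(k)$ be the Wasserstein distance of order $r$, for the metric $\delta$, between the laws of $\Phi_k(X)$ and $\bar P_0$.

**Theorem 4.** Let $X$ be a PDM.

(a) For every $\varrho'>\varrho(\mathcal E_\ge)$ there is $s>0$ such that $\Pr(\delta(\Phi_k(X),\bar P_k)>e^{-sk})=O(\varrho'^k)$. If $X<P^\star$, $\ln\varepsilon_k=o(k)$ and $\varepsilon_k=O(k^{-2n})$, then

$$\lim_{k\to\infty}\Pr\big(\delta(\Phi_k(X),\bar P_k)>\varepsilon_k\big)^{1/k}=\varrho(\mathcal E_\ge).$$

(b) Suppose that $A$ has no eigenvalue on the unit circle and $\mathcal E_>\ne\{0\}$. With $\nu$ as in Theorem 3,

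$$\beta\le\liminf_{k\to\infty} W_r(k)^{r/k}\le\limsup_{k\to\infty} W_r(k)^{r/k}\le\max\{\varrho(\mathcal E_>),\,e^{-r\nu}\}.$$

In particular, $W_r(k)=\beta^{k/r+o(k)}$ whenever $\varrho(\mathcal E_>)=\beta\ge e^{-r\nu}$.

The proof is in the appendix. The inequality $\beta\ge e^{-r\nu}$ holds for every channel when $r$ is large, and for every $r\ge 1$ when $\beta$ is close to one.

## V. Numerical Examples

The values below are evaluations of the formulas above. The nominal plant used in [10] has

$$A=\begin{bmatrix}1.1234&0.0196\\0&0.9802\end{bmatrix},\qquad B=I,\qquad C=[1\ \ {-1}].$$

Corollary 1 applies with $m=1$, both to the robust estimator and to the Kalman filter. For $X>Y$ and small $\varepsilon$, the probability that $\delta_k(X,Y)>\varepsilon$ is of exact order $\beta^k$.

For the Kalman filter, counting runs of two arrivals gives at best the decay rate of the probability that no such run occurs. That rate is $\frac12\big(\beta+\sqrt{\beta^2+4(1-\alpha)(1-\beta)}\big)$. The three channels of [10] give:

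| $(\alpha,\beta)$ | Rate from runs | Exact rate |
|---|---|---|
| $(0.95,\ 0.05)$ | 0.244 | 0.05 |
| $(0.80,\ 0.30)$ | 0.553 | 0.30 |
| $(0.08,\ 0.92)$ | 0.994 | 0.92 |

The three rates in Theorem 1 can all differ. Let $V$ be a cyclic permutation matrix of size three. Take the Kalman filter with $A=\operatorname{diag}(2,1,-1,\frac12V)$, $B=I$, $C=[1\ 1\ 1\ 1\ 0\ 0]$ and independent losses. Then $N=6$, and the smallest sets $J(z)$ in $\mathbb R^6$, $\mathcal E_\ge$ and $\mathcal E_>$ have two, three and six elements. The rates are $\beta^{1/3}$, $\beta^{1/2}$ and $\beta$.

## VI. Concluding Remarks

Under the hypotheses of [10], the rates of convergence in probability in Theorem 1 are the rates at which the channel can keep a relevant mode hidden. Three questions are left open. For fixed ordered initial values, a small fixed tolerance and nontrivial Jordan blocks on the unit circle, the rate is only located between $\varrho(\mathcal E_>)$ and $\varrho(\mathcal E_\ge)$. The almost sure rate is bounded but not evaluated. The Wasserstein rate is exact only in the range stated in Theorem 4.

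## Appendix: Proofs of the Technical Results

**Proof of Lemma 1.** Formula (1) is clear for $\gamma=0$. For $\gamma=1$, condition first on the upper block row of $[D\ F]$, using block inversion, and then on the lower one. The inverse of the right side of (1) becomes

$$\check A^{-\top}\big[(P^{-1}+E)^{-1}+U\big]^{-1}\check A^{-1}+C^\top R^{-1}C .$$

Put $V=P+(I+PE)U$. Then

$$A_1PA_1^\top+G_1G_1^\top=\check A(I+UE)V\check A^\top,\qquad I+VE=(I+PE)(I+UE).$$

Hence $(V^{-1}+E)(I+UE)^{-1}=V^{-1}(I+PE)=[(P^{-1}+E)^{-1}+U]^{-1}$, which proves (1).

The ranges of $A_1-A$ and $G_1$ lie in that of $G$, so $(A,G)$ is controllable. Suppose that $Az=az$ and $Dz=0$ for a complex vector $z\neq0$. Then $a\ne0$, so $\lambda Sz=0$ and $Cz=0$. It follows that $Ez=0$, $A_1z=\check Az=az$ and $H_1z=0$, contradicting observability of the modified plant. ◇

In the next two lemmas, $\mathcal E$ is $\mathbb R^n$, $\mathcal E_\ge$ or $\mathcal E_>$, and $\Pi$ is its spectral projection. For a length $L$, a *block* is an interval $[\tau,\tau+L)\subset[0,k)$ with $\tau$ a multiple of $L$. The block *resolves* $\mathcal E$ if the map

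$$z\mapsto(\gamma_{\tau+j+1}DA^jz)_{0\le j<L}$$

is injective on $\mathcal E$. Let $\tau_k$ be the start of the last resolving block, or $0$ if there is none.

Let $\mathcal U_k(J)$ be the event that $\gamma_{t+1}=0$ for all $0\le t<k$ with $t\bmod N\in J$. By the Markov property, for either value of $\gamma_0$,

$$c\varrho_J^k\le\Pr(\mathcal U_k(J))\le K\varrho_J^k. \tag{5}$$

**Lemma 4.** For every $\varrho'>\varrho(\mathcal E)$ there are $L\ge n$ and $\eta>0$ such that, for either value of $\gamma_0$ and all $0\le t\le k$,

$$\Pr(\text{fewer than }\eta k\text{ blocks resolve }\mathcal E)\le K\varrho'^k,\qquad\Pr(\tau_k\le t)\le K\varrho'^{\,k-t}.$$

**Proof.** We may assume $\varrho'<1$. Put $M=A^N$. For every $h\ge1$, the map $a\mapsto a^h$ is injective on the spectrum of $M$ and has nonzero derivative there. By Hermite interpolation, $M$ is a polynomial in $M^h$.

*Claim.* Given $\epsilon>0$, the following holds for all large $l$, uniformly in the subspace $\mathcal W$ and the vector $y$. If $M^jy\in\mathcal W$ for at least $\epsilon l$ indices $0\le j<l$, then $M^jy\in\mathcal W$ for all $j\ge0$.

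We induct on $\dim\mathcal W$, using the differencing step from the Hilbert cube lemma. Dimension zero is trivial. If $\epsilon l\ge2$, some difference $h\geq1$ occurs between at least $\epsilon^2l/4$ pairs of these indices. So $M^jy\in\mathcal W'=\mathcal W\cap M^{-h}\mathcal W$ for at least $\epsilon^2l/4$ indices. If $\mathcal W'\ne\mathcal W$, apply the induction hypothesis. Otherwise $\mathcal W$ is invariant under $M^h$, hence under $M$ and $M^{-1}$, and it contains the whole orbit. This proves the claim.

Apply the claim with $\mathcal W=\ker D$ and $y=A^rz$. Given $\epsilon>0$, for large $L$ and every $z\ne0$, at most $\epsilon L$ times $t<L$ satisfy both $t\bmod N\in J(z)$ and $DA^tz=0$.

Suppose that the first block fails to resolve $\mathcal E$. Then for one of the finitely many sets $J(z)$ with $z\in\mathcal E$, at most $\epsilon L$ times $t<L$ with residue in $J(z)$ have $\gamma_{t+1}=1$. Turning these arrivals into losses produces a path in $\mathcal U_L(J(z))$. Each change alters the path probability by a factor of at most $q^{-2}$, where $q=\min\{\alpha,\beta,1-\alpha,1-\beta\}$. By (5), the failure probability is at most

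$$K\,q^{-2\epsilon L}\sum_{i\le\epsilon L}\binom Li\,\varrho(\mathcal E)^L .$$

Fix $\varrho(\mathcal E)<\varrho''<\varrho'$. Taking $\epsilon$ small shows that, for all large $L$, each block fails with conditional probability at most $\varrho''^L$ given the past.

If $\tau_k\le t$, all blocks starting after $t$ fail, and there are at least $(k-t)/L-2$ of them. This gives the second bound. A union bound over the set of failing blocks shows that the first probability is at most $K(2^{1/L}\varrho''^{\,1-\eta L})^k$. Choose $L$ large and then $\eta$ small. ◇

**Lemma 5.** If the block starting at $\tau$ resolves $\mathcal E$, and $\omega_t=1+\mathbf E|(I-\Pi)x_t|^2$, then

$$\sigma_\tau\le K_L\omega_\tau. \tag{6}$$

If moreover $\mathcal E=\mathcal E_>$, then

$$\sigma_t\le K_0\omega_t+K_Le^{-c(\tau-t)}\omega_\tau\qquad(t\le\tau). \tag{7}$$

Here $K_0,c$ depend only on the plant, and $K_L$ only on the plant and $L$.

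**Proof.** The number $\sigma_t$ is at most the mean square error of any estimate of $x_t$ from $u$. The observations in the block equal $\mathcal Ox_\tau$ plus a noise whose covariance is bounded in terms of $L$, where $\mathcal O$ is injective on $\mathcal E$. Only finitely many matrices $\mathcal O$ occur. A left inverse of $\mathcal O|_{\mathcal E}$ gives an estimate $\hat x_\tau$ with mean square error at most $K_L\omega_\tau$, proving (6).

For (7), estimate $x_t$ by $A^{t-\tau}\Pi\hat x_\tau$. Use the identity

$$\Pi x_t=A^{t-\tau}\Pi x_\tau-\sum_{j=t}^{\tau-1}A^{t-1-j}\Pi Gw_j$$

and the exponential decay of $A^{-j}\Pi$. ◇

Let $\Pi_{\rm s}$ be the spectral projection for the eigenvalues inside the unit circle, and write $Z^{\rm s}=\Pi_{\rm s}Z\Pi_{\rm s}^\top$. For $\mathcal E=\mathcal E_\ge$, with constants depending only on the plant,

$$\omega_t\le K_0(1+e^{-ct}\|Z^{\rm s}\|). \tag{8}$$

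**Proof of Theorem 1.** *Upper bounds.* In each part, fix $\varrho'>\varrho(\mathcal E)$ and take $L,\eta$ from Lemma 4.

(a) Here $\omega_t=1$. Suppose that at least $\eta k$ blocks resolve $\mathbb R^n$, and let the first end at time $t_1$. Lemma 2(c) and (6), used with horizon $t_1$, give $c_0I\le\Phi_{t_1}(Z)\le KI$ for all $Z$. Restart the recursion at $t_1$, and apply (3) and (6) at the starts of the later resolving blocks, omitting $t_1$ itself. By Lemma 2(a), $\sup_{X,Y}\delta_k(X,Y)\le Ke^{-ck}$. This is less than $\varepsilon_k$ for large $k$.

(b) Suppose that at least $\eta k$ blocks resolve $\mathcal E_\ge$. By (6), (8) and Lemma 2,

$$\delta_k(X,Y)\le Ke^{-2sk}\delta(X,Y), \tag{9}$$

where $K$ and $s>0$ depend on $X,Y$ only through a bound on $\|X^{\rm s}\|+\|Y^{\rm s}\|$. The exceptional event has probability $O(\varrho'^k)$.

(c) Under semisimplicity, $\omega_t\le K(1+t)$ for $Z\le X+Y$. Since $1+\tau\le(1+t)(1+\tau-t)$, inequality (7) gives $\sigma_t\le K(1+t)$ for $t\le\tau_k$. Lemma 2 then gives $\delta_k(X,Y)\le K(1+\tau_k)^{-\kappa}$ for some $\kappa>0$. So $\delta_k(X,Y)>\varepsilon$ forces $\tau_k$ to be below a fixed number. This has probability $O(\varrho'^k)$.

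*Lower bounds.* There is nothing to prove if $\mathcal E=\{0\}$. Otherwise take a unit vector $z\in\mathcal E$ attaining the maximum in (4). On $\mathcal U_k(J(z))$ we have $\gamma_{t+1}DA^tz=0$ for all $t<k$. By (5), this event has probability at least $c\varrho(\mathcal E)^k$.

On this event, adding an independent Gaussian multiple of $z$ to $x_0$ does not change $u$. Hence

$$\Phi_k(I+a\,zz^\top)=\Phi_k(I)+a\,A^kz(A^kz)^\top\qquad(a>0),$$

and the supremum in (a) is infinite. Lemma 3 with $s=0$ gives $\delta_k(X,Y)\ge ck^{1-2n}$ in (b), which exceeds $\varepsilon_k$ for large $k$. In (c) it gives $\delta_k(X,Y)\ge c$. ◇

**Proof of Theorem 2.** (a) Let $Z\le X+Y$, let $\Pi$ be the spectral projection onto $\mathcal E_>$, and put $\zeta=A^{-k}\Pi x_k$. Then $\mathbf E|\zeta|^2\le K$, and

$$x_t-A^t\zeta=A^t\Pi_{\rm s}x_0+\sum_{j<t}A^{t-1-j}\Pi_{\rm s}Gw_j-\sum_{t\le j<k}A^{t-1-j}\Pi Gw_j .$$

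The coefficients decay exponentially in $t$ and in $|t-j|$, respectively. So the vector obtained by stacking these differences has a covariance matrix of norm at most $K$. The same holds for the stacked errors $u_t-\gamma_{t+1}DA^t\zeta$.

If $g_k>0$, the least squares estimate of $\zeta\in\mathcal E_>$ therefore has mean square error at most $K/g_k$. Using this estimate when $g_k\ge1$, and the estimate zero otherwise, gives

$$\sigma_t\le K\Big(1+\frac{\|A\|^{2t}}{1+g_k}\Big).$$

Thus $\sigma_t\le2K$ for $t\le\min\{k,t_*\}$, where $t_*=\ln(1+g_k)/(2\ln\|A\|)$. Since $g_k\le K\|A\|^{2k}$, we have $t_*\le k+K$. Lemma 2 gives the stated upper bound.

The sequence $g_k$ is nondecreasing. If it is bounded, compactness gives a unit vector $z\in\mathcal E_>$ with $\sum_t\gamma_{t+1}|DA^tz|^2<\infty$. By Lemma 3, $\inf_km_k>0$. Choose $s$ so that the tail of the series from $s$ is at most $\frac14\inf_km_k$. Lemma 3 then bounds $\delta_k(X,Y)$ away from zero for $k\ge s$.

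(b) Here $\sigma_t\le\mathbf E|x_t|^2\le K(1+t)$. Apply Lemma 2. ◇

**Proof of Theorem 3.** Now $\mathcal E_>=\mathcal E_\ge$. Take $L$ from Lemma 4 for some $\varrho'<1$. By (7) and (8),

$$\sigma_t\le\bar\sigma:=2K_0^2+1\qquad(t_0\le t\le\tau_k-t_0), \tag{10}$$

where $t_0$ depends only on the plant, on $L$ and on a bound for $\|Z^{\rm s}\|$. Put $\nu=c_0/(n\bar\sigma)$, which depends only on the plant. Lemma 2 gives

$$\delta_k(X,Y)\le Ke^{-\nu\tau_k}\delta(X,Y), \tag{11}$$

with $K$ depending on $X,Y$ only through a bound on $\|X^{\rm s}\|+\|Y^{\rm s}\|$. By Lemma 4 and the Borel–Cantelli lemma, $\tau_k/k\to1$ almost surely. This proves the bound $-\nu$.

For the other bound, suppose that $\gamma_{t+1}=\dots=\gamma_{t+d}=0$, with $d\ge n$ and with $t,t+d$ in the range of (10). Put $\Gamma_d=\sum_{j<d}A^jG(A^jG)^\top$. The precision matrix of $(x_t,x_{t+d})$ given $u$ has lower off-diagonal block $-\Gamma_d^{-1}A^d$. Its diagonal blocks $\Lambda_1,\Lambda_2$ satisfy $\Lambda_1^{-1}\le\Sigma_t$ and $\Lambda_2^{-1}\le\Sigma_{t+d}$. Therefore

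$$\theta_{t,t+d}=\|\Lambda_2^{-1/2}\Gamma_d^{-1}A^d\Lambda_1^{-1/2}\|^2\le\bar\sigma^2\|\Gamma_d^{-1}A^d\|^2.$$

Choose coordinates in which $A=\operatorname{diag}(A_{\rm s},A_{\rm u})$ splits into its stable and unstable parts, and let $\Xi=\operatorname{diag}(I,A_{\rm u}^{-d})$. By controllability, the diagonal blocks of $\Xi\Gamma_d\Xi^\top$ converge to PDMs. Its off-diagonal blocks are $O(e^{-\chi'd})$, and hence so are those of its inverse. Every block of

$$\Gamma_d^{-1}A^d=\Xi^\top(\Xi\Gamma_d\Xi^\top)^{-1}\operatorname{diag}(A_{\rm s}^d,I)$$

is thus $O(e^{-\chi'd})$. So $\theta_{t,t+d}\le K_1e^{-2\chi'd}$, where $K_1\ge1$ depends only on the plant and $\chi'$. Enlarging $K_1$ covers $d<n$.

Let $s_k=\gamma_1+\dots+\gamma_k$. The range in (10) contains at most $s_k+1$ runs of losses, of total length at least $\tau_k-2t_0-s_k$. By Lemma 2(b),

$$\theta_{0,k}\le K_1^{s_k+1}e^{-2\chi'(\tau_k-2t_0-s_k)}.$$

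Since $s_k/k\to\gamma_{st}$ almost surely, Lemma 2(a) completes the proof. ◇

**Proof of Theorem 4.** Construct $\bar P_0$ by starting from $P^\star$ in the remote past. Since $f_1\le f_0$ by (1), we have $\bar P_0\ge P^\star$. Comparison with $f_0^j(P^\star)$ gives a deterministic bound on $\|\bar P_0^{\rm s}\|$.

A run of $n$ arrivals resolves $\mathbb R^n$ and leaves the PCM bounded by a constant. Hence $\|\bar P_0\|\le K^{1+\ell}$, where the time $\ell$ since the last such run has a geometric tail. All moments of $\delta(X,\bar P_0)$ are therefore finite.

(a) Apply (9) with $Y=\bar P_0$. Markov's inequality with a high moment gives $\Pr(K\delta(X,\bar P_0)>e^{sk})=O(\varrho'^k)$, which proves the upper bound. If $X<P^\star$, then $\Phi_k(X)\le\Phi_k(P^\star)\le\bar P_k$. So $\delta(\Phi_k(X),\bar P_k)\ge\delta_k(X,P^\star)$, and Theorem 1(b) gives the lower bound.

(b) Fix $\varrho(\mathcal E_>)<\varrho'<1$. Apply (11) with $Y=\bar P_0$, and apply Lemma 4 conditionally on the channel up to time $0$. This gives

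$$W_r(k)^r\le K\,\mathbf E\big[\delta(X,\bar P_0)^r\big]\sum_{t=0}^ke^{-r\nu t}\varrho'^{\,k-t}\le K(k+1)\max\{\varrho',e^{-r\nu}\}^k .$$

For the lower bound, let $\phi(P)$ be the log-determinant of the unstable diagonal block of $P$, in the coordinates used above. It is increasing, and $|\phi(P)-\phi(P')|\le n\delta(P,P')$. For every fixed PDM $Z$,

$$\phi(f_0^k(Z))=2k\ln|\det A_{\rm u}|+O(1).$$

Choose a fixed $j$ such that $\phi(f_0^{k+j}(P^\star))\ge\phi(f_0^k(X))+n$ for all $k$. We always have $\Phi_k(X)\le f_0^k(X)$. On the other hand, $\bar P_0\ge f_0^{k+j}(P^\star)$ whenever the last $k+j$ measurements are lost, which has probability $(1-\gamma_{st})\beta^{k+j-1}$. Every coupling moves this mass by a distance of at least one. Hence $W_r(k)^r\ge c\beta^k$. ◇
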